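# A SHORT PROOF OF COMMUNICATION OPTIMALITY FOR DISTRIBUTED COORDINATE DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main theorem of *Communication-Efficient Distributed Coordinate-Descent Methods*: minimizing a convex function with cross-coupling $M$ to accuracy $\varepsilon$, from distance $R$, takes $\Theta(R\sqrt{M/\varepsilon})$ communication rounds. For the upper bound, one triangle inequality supplies the hypothesis of the standard acceleration argument. For the lower bound, we assign the vertices of a path alternately to two clients and apply Cauchy–Schwarz. This replaces a least-squares lower bound, a rotated embedding, a spectral computation and two Krylov-space inductions. Both bounds are recovered in full, with better constants. The lower bound holds in about half the dimension and for any number $n\ge2$ of clients. A short additional argument extends it from linear-span procedures to all deterministic ones.

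## 1 INTRODUCTION

Coordinate methods reduce a large optimization problem to updates of small blocks of variables (Nesterov, 2012). When different clients hold the blocks, the cost that matters is often the number of synchronizations. Anonymous (2026), cited below as [A], showed that this number is governed by a *cross-coupling* constant $M$, however ill-conditioned the individual blocks are.

The main theorem of [A] is that the accelerated form of its Proximal-Point Coordinate Descent Scheme (PiCS) is communication optimal [A, Remark 6.2]. It has two halves.

- **Upper bound** [A, Lemma 5.1 and Theorem 5.2]. Suppose the proximal coefficients are at most $\bar M$ and pass an acceptance test. Then the error after $T$ iterations is at most $20\bar MR_0^2/T^2$, where $R_0$ is the initial distance to a minimizer. Every coefficient $\lambda\ge4M$ passes the test.
- **Lower bound** [A, Theorem 6.1]. For two blocks of dimension $p\ge2T+1$, there is a convex quadratic with cross-coupling at most $M$ and a minimizer of norm at most $R$ on which every linear-span procedure has error at least $3MR^2/(16(T+1)^2)$ after $T$ rounds. The number of local steps is unrestricted.

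Most of the work in [A] goes into the second half. It starts from a least-squares lower bound, stated without proof, and transfers it to two clients through four lemmas. Is there an instance on which the bound can be seen directly? There is. If the vertices of a path alternate between the clients, then both neighbors of every variable that a client controls are frozen for the whole round. Information therefore travels one edge per round, whatever the clients compute.

**Contributions.** **One estimate for the local step (Section 3).** Cross-coupling and the local stopping rule bound two sides of a triangle, and the third side gives the acceptance test, already for $\lambda\ge2M$. **The accelerated rate (Section 4).** The standard potential argument then gives the upper bound of [A], and $4MR_0^2/(T+1)^2$ after retuning. **A direct lower bound (Section 5).** This is the main simplification. The alternating path gives $MR^2/((2T+1)(2T+2))$ from first principles. **Comparison with earlier proofs (Section 6).** We list which steps disappear and which are inherited.

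The complete proof of the main theorem is in Appendices B, C and D.1. It uses no result of [A] and no outside complexity bound.

## 2 SETTING AND PRELIMINARIES

**Setting.** We use the model of [A]. A differentiable function $f:\mathbb R^d\to\mathbb R$ attains its minimum $f^\star$ at $x^\star$. The variable is split as $x=(x^{(1)},\dots,x^{(n)})$, and client $i$ owns $x^{(i)}\in\mathbb R^{d_i}$.

In round $t=0,\dots,T-1$, the server announces an *anchor* $\bar x_t$. Client $i$ then queries any finite number of points $x$ that agree with $\bar x_t$ outside block $i$. Each query returns $\nabla_if(x)$ and $f(x)-f(\bar x_t)$. The clients report to the server, which outputs $\bar x_T$ after the last round.

**Definition 2.1.** A *span procedure* starts from $\bar x_0=0$ and obeys two rules for every client $i$.

1. Block $i$ of $\bar x_t$ is a linear combination of the partial gradients that client $i$ computed in rounds before $t$.
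2. Block $i$ of each query of client $i$ is a linear combination of the partial gradients it computed before that query.

The coefficients are unrestricted. For $n=2$, this includes every procedure allowed by [A, Assumptions F.3–F.5].

**Notation.** Norms are Euclidean, and $\nabla_if$ is block $i$ of $\nabla f$. The matrix $U_i$ embeds $\mathbb R^{d_i}$ as block $i$ of $\mathbb R^d$, and $P_{-i}:=I-U_iU_i^\top$ sets that block to zero.

## 3 CROSS-COUPLING AND THE PROXIMAL STEP

The following assumption and step are those of [A].

**Assumption 3.1.** For all $x,h\in\mathbb R^d$,
$$\sum_{i=1}^n\|\nabla_if(x+P_{-i}h)-\nabla_if(x)\|^2\le M^2\|h\|^2. \tag{1}$$

We write $\mathcal F_d(M,R)$ for the class of differentiable convex functions that satisfy (1) and have a minimizer of norm at most $R$.

In a *PiCS step* from $y$ with coefficient $\lambda>0$, client $i$ approximately minimizes $w\mapsto f(y+U_i(w-y^{(i)}))+\frac\lambda2\|w-y^{(i)}\|^2$. It may return any $x_+^{(i)}$ with
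$$\big\|\nabla_if\big(y+U_i(x_+^{(i)}-y^{(i)})\big)+\lambda(x_+^{(i)}-y^{(i)})\big\|\le\frac\lambda2\|x_+^{(i)}-y^{(i)}\|. \tag{2}$$
The server stacks these blocks into $x_+$.

For convex $f$, the local objective is strongly convex and continuously differentiable. Either $y^{(i)}$ is its minimizer, or (2) is strict at its minimizer. Hence any convergent solver started at $y^{(i)}$, such as gradient descent with backtracking, meets (2) in finitely many steps.

**Lemma 3.2.** *Under Assumption 3.1, let $x_+$ be a PiCS step from $y$, and put $s:=y-x_+$ and $g:=\nabla f(x_+)$. Then*
$$\|g-\lambda s\|\le\Big(M+\frac\lambda2\Big)\|s\|. \tag{3}$$
*In particular, $\langle g,s\rangle\ge\frac1{2\lambda}\|g\|^2$ whenever $\lambda\ge2M$.*

An exact proximal step on the whole of $f$ would have $g=\lambda s$. So the independent local solves together form a proximal step with relative error, in the sense of Solodov & Svaiter (1999). Luo et al. (2026) use the same reduction for saddle problems.

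## 4 ACCELERATED PICS

We state the accelerated method of [A] with a free weight parameter $\beta_t$. The choice $\beta_t=10\lambda_t$ is exactly [A, Algorithm 2].

> **Algorithm 1** Accelerated PiCS
>
> **Input:** $x_0$ and positive coefficients $\lambda_t,\beta_t$. Set $v_0=x_0$ and $A_0=0$.
>
> **For** $t=0,\dots,T-1$:
> 1. Let $a_{t+1}>0$ solve $\beta_ta_{t+1}^2=A_t+a_{t+1}$, and set $A_{t+1}=A_t+a_{t+1}$.
> 2. Set $y_t=(A_tx_t+a_{t+1}v_t)/A_{t+1}$.
> 3. Let $x_{t+1}$ be a PiCS step from $y_t$ with coefficient $\lambda_t$.
> 4. Collect $\nabla f(x_{t+1})$ and set $v_{t+1}=v_t-a_{t+1}\nabla f(x_{t+1})$.
>
> **Output:** $x_T$.

We call iteration $t$ *accepted* if
$$\langle\nabla f(x_{t+1}),y_t-x_{t+1}\rangle\ge\frac1{2\beta_t}\|\nabla f(x_{t+1})\|^2. \tag{4}$$

**Theorem 4.1.** *Let $f$ be convex and satisfy Assumption 3.1, and put $R_0:=\|x_0-x^\star\|$. Every iteration with $\beta_t\ge\lambda_t\ge2M$ is accepted. If all iterations are accepted and $\beta_t\le B$, then for every $T\ge1$,*
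$$f(x_T)-f^\star\le\frac{R_0^2}{2A_T}\le\frac{2BR_0^2}{(T+1)^2}.$$

**Discussion 4.2.** With $\beta_t=10\lambda_t$, condition (4) is the acceptance test of [A]. Taking $B=10\bar M$ gives $20\bar MR_0^2/(T+1)^2$. This proves [A, Theorem 5.2], including varying coefficients chosen by line search, and does not use its coordinate-wise smoothness hypothesis. When $M>0$ is known, the choice $\beta_t=\lambda_t=2M$ gives
$$f(x_T)-f^\star\le\frac{4MR_0^2}{(T+1)^2}. \tag{5}$$

The intermediate inequalities of [A, Lemma 5.1] are no longer needed, but they also follow from (3). For $\lambda\ge4M$ it gives $\langle g,s\rangle\ge\frac\lambda4\|s\|^2$ and $\|g\|\le\frac74\lambda\|s\|$, and the latter implies $\frac\lambda4\|s\|^2\ge\frac1{20\lambda}\|g\|^2$.

## 5 COMMUNICATION LOWER BOUND

Select $2T+1$ coordinates of $x$ and name them $z_{-T},\dots,z_T$. Take those of even index from block 1 and those of odd index from block 2. Define
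$$F(x):=\frac M4\sum_{j=-T-1}^{T}(z_{j+1}-z_j)^2,\qquad z_{-T-1}=z_{T+1}:=c:=\frac R{\sqrt{2T+1}}. \tag{6}$$

This is the energy of a string whose two ends are held at height $c$. The flat string has energy zero. A procedure starts with every interior vertex at height zero and can lift only one more vertex from each end per round. After $T$ rounds, the midpoint has not moved.

**Theorem 5.1.** *Let $M,R>0$, $T\ge1$, $n\ge2$ and $d_1,d_2\ge T+1$. The quadratic $F$ belongs to $\mathcal F_d(M,R)$, and the output of every $T$-round span procedure satisfies*
$$F(\bar x_T)-F^\star\ge\frac{MR^2}{(2T+1)(2T+2)}.$$

The right-hand side exceeds $MR^2/(4(T+1)^2)$, and $\frac14>\frac3{16}$. So the case $n=2$, $d_1=d_2=p$ proves [A, Theorem 6.1].

**Remark 5.2 (optimality).** Started at $0$ with gradient descent as its local solver, Algorithm 1 is a span procedure. It uses two rounds per iteration, with anchors $y_t$ and $x_{t+1}$. By (5), it reaches accuracy $\varepsilon$ on $\mathcal F_d(M,R)$ within $2\lceil2R\sqrt{M/\varepsilon}\,\rceil$ rounds. By Theorem 5.1, a span procedure with the same guarantee needs at least $\frac12R\sqrt{M/\varepsilon}-1$ rounds once $d_1,d_2\ge\frac12R\sqrt{M/\varepsilon}$. This is the main theorem of [A].

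The next statement is not needed for that theorem. It removes the span restriction, in the dimension that [A] assumes. Call a procedure *deterministic* if $\bar x_0=0$ and each $\bar x_{t+1}$ is determined by the functions $h\mapsto f(\bar x_r+U_ih)$ for $r\le t$ and $1\le i\le n$. In other words, each client may report its entire local objective.

**Proposition 5.3.** *Let $M,R>0$, $T\ge1$, $n\ge2$ and $d_1,d_2\ge2T+1$. For every deterministic $T$-round procedure, there is a quadratic in $\mathcal F_d(M,R)$ on which its error is at least $MR^2/((2T+1)(2T+2))$.*

## 6 COMPARISON TO EARLIER PROOFS

The only earlier proof of the theorem that we know is the one in [A]. Table 1 compares the two.

**Table 1.** Steps and constants of the two proofs. Numbering in the middle column refers to [A].

| | Proof in [A] | This proof |
|---|---|---|
| Acceptance test | Separate estimates of the gradient norm and the inner product (Lemmas D.1, 5.1) | One triangle inequality, squared |
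| Acceleration | Standard potential | The same potential |
| Source of hardness | Least-squares bound, stated without proof (Proposition F.7) | Cauchy–Schwarz |
| Passage to two clients | Embedding and rotation (Lemma F.8) | Not needed |
| Coupling of the instance | Spectral norm (Theorem 3.3, Lemma F.9) | $(a+b)^2\le2a^2+2b^2$ |
| Progress per round | Two Krylov inductions (Lemmas F.10, F.11) | Both neighbors are frozen |
| Upper bound, $M$ known | $80MR_0^2/T^2$ | $4MR_0^2/(T+1)^2$ |
| Lower bound | $3MR^2/(16(T+1)^2)$ | $MR^2/((2T+1)(2T+2))$ |
| Block dimension | $2T+1$ | $T+1$ |

One could also try to adapt the textbook lower bound for smooth minimization (Nesterov, 2018, Section 2.1.2). That argument solves the full and the truncated tridiagonal systems, compares their optimal values, and estimates the norm of the minimizer by a sum of squares. None of these computations occurs for (6): its minimizer is constant, its optimal value is zero, and a single zero coordinate certifies the gap.

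## 7 CONCLUSION

The optimality of accelerated PiCS follows from a triangle inequality, the usual acceleration potential, and Cauchy–Schwarz on a path shared alternately by two clients. The resulting upper and lower bounds on the number of rounds differ by a factor tending to $8$ as $\varepsilon\to0$. We do not determine the sharp constant, and we do not treat randomized procedures outside the span model. The unaccelerated rates and local-work bounds of [A] are separate results that we have not revisited.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been refereed or formally verified.

## REFERENCES

[A] Anonymous. Communication-efficient distributed coordinate-descent methods. Under review at ICLR 2027, 2026.

Yossi Arjevani and Ohad Shamir. Communication complexity of distributed convex learning and optimization. In *Advances in Neural Information Processing Systems*, 2015. arXiv:1506.01900.

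Mathieu Barré, Adrien Taylor, and Francis Bach. A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives. arXiv:2106.15536, 2021.

Yair Carmon, John C. Duchi, Oliver Hinder, and Aaron Sidford. Lower bounds for finding stationary points II: First-order methods. arXiv:1711.00841, 2017.

Zihao Chen, Luo Luo, and Zhihua Zhang. Communication lower bounds for distributed convex optimization: Partition data on features. arXiv:1612.00599, 2016.

Osman Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2(4):649–664, 1992.

Xiaowen Jiang, Anton Rodomanov, and Sebastian U. Stich. Stabilized proximal-point methods for federated optimization. arXiv:2407.07084, 2024.

Ruichen Luo, Anton Rodomanov, and Sebastian U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.

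Renato D. C. Monteiro and Benar F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23(2):1092–1125, 2013.

Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Yurii Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2):341–362, 2012.

Yurii Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140(1):125–161, 2013.

Yurii Nesterov. *Lectures on Convex Optimization*. Springer, 2nd edition, 2018.

Mikhail V. Solodov and Benar F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7(4):323–345, 1999.

## A RELATED WORK

**Inexact proximal steps and acceleration.** Cross-coupling, PiCS and the optimality theorem are due to [A]. Relative-error proximal steps go back to Solodov & Svaiter (1999). The argument in Appendix C is the standard one, developed by Güler (1992), Nesterov (2013) and Monteiro & Svaiter (2013), and also used in [A]. Barré et al. (2021) give potential-function proofs of this kind, and Jiang et al. (2024) apply the framework to federated optimization.

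The closest precedent for Lemma 3.2 is Luo et al. (2026). For saddle problems, they obtain the Monteiro–Svaiter condition from decoupled local solves with the same relative tolerance. Lemma 3.2 is that idea under assumption (1).

**Chain lower bounds.** The Hessian of (6) on the path coordinates is the tridiagonal matrix of Nesterov (2018). Carmon et al. (2017) use a chain with a constant minimizer, pinned at one end, and examine points with one zero coordinate. The Cauchy–Schwarz step is the familiar estimate for the energy of a path. The adaptive choice of basis in Appendix D.2 is the resisting-oracle technique of Nemirovski & Yudin (1983).

**Distributed chains.** Arjevani & Shamir (2015) limit progress per round by giving alternate *terms* of a chain to different machines, each of which holds all variables. Our partition is the analogue for *variables*, known in numerical linear algebra as the red–black ordering. Chen et al. (2016) also partition the variables of a chain. They use contiguous segments and allow a constant number of local updates per round, so their bound does not cover unlimited local work. What we add is the observation that the alternating partition of a doubly pinned chain proves the cross-coupling lower bound directly.

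## B PROOFS FOR SECTION 3

**Proof of Lemma 3.2.** The partial gradient in (2) is evaluated at $y-U_is^{(i)}=x_++P_{-i}s$. Stack these partial gradients into one vector $q$, so that $q^{(i)}:=\nabla_if(x_++P_{-i}s)$. Then
$$\|g-q\|\le M\|s\|\qquad\text{and}\qquad\|q-\lambda s\|\le\frac\lambda2\|s\|.$$
The first inequality is (1) with $x=x_+$ and $h=s$. The second is (2), squared and summed over $i$. The triangle inequality gives (3).

If $\lambda\ge2M$, then (3) gives $\|g-\lambda s\|^2\le\lambda^2\|s\|^2$, which expands to $\|g\|^2\le2\lambda\langle g,s\rangle$. ∎

## C PROOFS FOR SECTION 4

**Proof of Theorem 4.1.** The claim about acceptance is immediate from Lemma 3.2.

Write $e_t:=f(x_t)-f^\star$, $a:=a_{t+1}$ and $g:=\nabla f(x_{t+1})$. Convexity gives $f(x_{t+1})-f(u)\le\langle g,x_{t+1}-u\rangle$ for every $u$. Add this inequality at $u=x_t$ and at $u=x^\star$, with weights $A_t$ and $a$:
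$$\begin{aligned}
A_{t+1}e_{t+1}-A_te_t
&\le\langle g,\,A_{t+1}x_{t+1}-A_tx_t-ax^\star\rangle\\
&=a\langle g,v_t-x^\star\rangle-A_{t+1}\langle g,y_t-x_{t+1}\rangle &&\text{by the definition of }y_t\\
&\le a\langle g,v_t-x^\star\rangle-\tfrac12a^2\|g\|^2 &&\text{by (4) and }A_{t+1}=\beta_ta^2\\
&=\tfrac12\|v_t-x^\star\|^2-\tfrac12\|v_{t+1}-x^\star\|^2 &&\text{since }v_{t+1}=v_t-ag.
\end{aligned}$$
Summing over $t<T$ gives $A_Te_T\le R_0^2/2$. Finally, $\sqrt{A_1}=1/\sqrt{\beta_0}$ and
$$\sqrt{A_{t+1}}-\sqrt{A_t}\ge\frac{a_{t+1}}{2\sqrt{A_{t+1}}}=\frac1{2\sqrt{\beta_t}},$$
so $\sqrt{A_T}\ge(T+1)/(2\sqrt B)$. ∎

## D PROOFS FOR SECTION 5

### D.1 Proof of Theorem 5.1

For $|j|\le T$, the derivative of $F$ with respect to $z_j$ is
$$\partial_jF=Mz_j-\frac M2(z_{j-1}+z_{j+1}). \tag{7}$$
All other partial derivatives vanish.

**The function is in the class.** As a sum of squares of affine functions, $F$ is convex and nonnegative. It vanishes at the point whose path coordinates equal $c$ and whose other coordinates are zero. That point has norm $R$, and $F^\star=0$.

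Given $h\in\mathbb R^d$, let $h_j$ be its entry at the coordinate $z_j$, and put $h_{\pm(T+1)}:=0$. If client $i$ owns $z_j$, then adding $P_{-i}h$ leaves $z_j$ unchanged and shifts $z_{j\pm1}$ by $h_{j\pm1}$. By (7), the left side of (1) equals
$$\frac{M^2}4\sum_{|j|\le T}(h_{j-1}+h_{j+1})^2\le\frac{M^2}2\sum_{|j|\le T}(h_{j-1}^2+h_{j+1}^2)\le M^2\|h\|^2.$$

**The midpoint does not move.** We claim that *if $|j|<T-t$, then every value of $\partial_jF$ computed in round $t$ is zero.* Order the queries by round, and within a round client by client. Suppose the claim first fails at a query in round $t$, for the index $j$.

At that query, $z_j$ is a linear combination of earlier values of $\partial_jF$, so $z_j=0$. The neighbors $z_{j\pm1}$ belong to the other client, so they take their values from the anchor $\bar x_t$. They are therefore linear combinations of values of $\partial_{j\pm1}F$ from rounds $r<t$. Those values are zero, because $|j\pm1|\le T-t<T-r$. Now (7) gives $\partial_jF=0$, a contradiction.

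The claim covers $j=0$ in every round $t\le T-1$. Hence $z_0=0$ at the output $\bar x_T$.

**The gap.** When $z_0=0$, the sequence $z_{-T-1},\dots,z_{T+1}$ goes from $c$ to $0$ and back to $c$ in $2T+2$ steps. By Cauchy–Schwarz,
$$\frac M4\sum_{j=-T-1}^T(z_{j+1}-z_j)^2\ge\frac M4\cdot\frac{\big(\sum_j|z_{j+1}-z_j|\big)^2}{2T+2}\ge\frac M4\cdot\frac{(2c)^2}{2T+2}=\frac{MR^2}{(2T+1)(2T+2)}. \tag{8}$$
Since $F^\star=0$, this proves the theorem. ∎

### D.2 Proof of Proposition 5.3

Let $u_{-T},\dots,u_T\in\mathbb R^d$ be orthonormal, with $u_j$ supported in block 1 for even $j$ and in block 2 for odd $j$. Put $z_j:=\langle u_j,x\rangle$, keep $z_{\pm(T+1)}:=c$, and define
$$\begin{aligned}
G(x)&:=\frac M4\sum_{j=-T-1}^T(z_{j+1}-z_j)^2+\frac M2\Big(\|x\|^2-\sum_{|j|\le T}z_j^2\Big)\\
&\phantom{:}=\frac M2\Big(\|x\|^2+c^2-\sum_{j=-T-1}^Tz_jz_{j+1}\Big).
\end{aligned}\tag{9}$$
After an orthogonal change of basis within each block, $G$ is $F$ plus $M/2$ times the sum of squares of the coordinates off the path. The change of basis preserves (1), and the added separable term contributes nothing to its left side. So $G\in\mathcal F_d(M,R)$ and $G^\star=0$.

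We choose the vectors while the procedure runs. For $t=0,\dots,T$, once $\bar x_t$ is determined, pick the vectors $u_j$ with $|j|=T-t$, one at a time. Take each to be a unit vector in its block, orthogonal to $\bar x_1,\dots,\bar x_t$ and to the vectors already picked. This imposes at most $2T$ linear conditions in a block of dimension at least $2T+1$, so it is possible. All later choices obey the same rule, and $\bar x_0=0$. Hence $z_j(\bar x_t)=0$ for every $|j|\le T-t$.

It remains to check that, for $t<T$, the point $\bar x_{t+1}$ does not depend on the vectors still to be picked. A product $z_jz_{j+1}$ in (9) that involves such a vector has $|j|,|j+1|\le T-t$, so both factors vanish at $\bar x_t$. The factors depend on different blocks, so at least one still vanishes at $\bar x_t+U_ih$, for every $i$ and $h$. The functions $h\mapsto G(\bar x_t+U_ih)$ are therefore determined by the vectors already picked, and so is $\bar x_{t+1}$.

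At the end, $z_0(\bar x_T)=0$. The second term in the definition of $G$ is nonnegative, so (8) gives the bound. ∎
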